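# Induced Cardinality by Completing a Square

Claude

*Autonomous unpublished manuscript*

## 1 Monotonicity of the Objective

Gillenwater et al. [2018] proved that induced cardinality is monotone, fractionally subadditive, and NP-hard to maximize. All three theorems follow from completing a single square.

Throughout, $L\in\mathbb R^{n\times n}$ is symmetric positive semi-definite, possibly singular, and $A=I+L$. For $S\subseteq[n]$, let $L_S$ be the principal submatrix indexed by $S$. The induced cardinality is
$$f(S)=\operatorname{Tr}\big(I-(I+L_S)^{-1}\big),\qquad f(\emptyset)=0 .$$
Let $G_S$ be the $n\times n$ matrix equal to $(I+L_S)^{-1}$ on $S\times S$ and zero elsewhere, and put $w_j(S)=1-(G_S)_{jj}$. Since $I-(I+L_S)^{-1}=L_S(I+L_S)^{-1}$,
$$f(S)=\sum_{j\in S}w_j(S)=\operatorname{Tr}(LG_S). \tag{1}$$

The only lemma we need is the classical formula for the conjugate of a quadratic form [Boyd and Vandenberghe, 2004, Section 3.3].

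**Lemma 1.1.** *For every $x\in\mathbb R^n$ and $S\subseteq[n]$,*
$$x^\top G_Sx=\max\{\,2x^\top y-y^\top Ay \;:\; y \text{ is supported on } S\,\}. \tag{2}$$
*A vector $y$ supported on $S$ attains the maximum exactly when $Ay$ agrees with $x$ on $S$.*

*Proof.* The vector $z=G_Sx$ is the unique vector supported on $S$ for which $Az$ agrees with $x$ on $S$. So for any $y$ supported on $S$,
$$(y-z)^\top A(y-z)=y^\top Ay-2x^\top y+x^\top G_Sx .$$
As $A$ is positive definite, the left side is nonnegative and vanishes exactly when $y=z$. ∎

**Theorem 1.** *If $S\subseteq T$, then $f(S)\le f(T)$, and $w_j(S)\ge w_j(T)\ge 0$ for every $j$.*

*Proof.* Enlarging the allowed support cannot decrease the maximum in (2), so $x^\top G_Sx\le x^\top G_Tx$ for all $x$. Writing $L=\sum_r v_rv_r^\top$ and using (1),
$$f(S)=\sum_r v_r^\top G_Sv_r\le\sum_r v_r^\top G_Tv_r=f(T).$$
Taking $x$ to be the coordinate vector $e_j$ gives $w_j(S)\ge w_j(T)$. Finally, $2y_j-y^\top Ay\le 2y_j-y_j^2\le1$ for all $y$, so (2) gives $w_j(T)\ge0$. ∎

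The $w_j(S)$, $j\in S$, are the ridge leverage scores of El Alaoui and Mahoney [2015]. Calandriello et al. [2016, Lemma 1] showed, using block inversion, that each score falls and their sum rises as items are added. Gillenwater et al. obtain the first fact from cofactors and the submodularity of $\log\det$, and the second from eigenvalue interlacing. Above, both are the same inequality evaluated at different vectors. (That inequality is also known; Zhdanov and Kalnishkan [2011, Appendix D] prove it by block inversion.)

## 2 Fractional Subadditivity of the Objective

Fractional subadditivity now takes one exchange of sums. (The exchange is the standard one relating this property to additive lower bounds [Feige, 2009]. Gillenwater et al. use it too, with the same weights written in terms of determinants.)

**Theorem 2.** *The function $f$ is fractionally subadditive. That is, if sets $S,T_i\subseteq[n]$ and numbers $\alpha_i\ge0$ satisfy $\sum_{i:\,j\in T_i}\alpha_i\ge1$ for every $j\in S$, then $f(S)\le\sum_i\alpha_if(T_i)$.*

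*Proof.* Each inequality below uses one assertion of Theorem 1:
$$
\begin{aligned}
f(S)=\sum_{j\in S}w_j(S)
&\le\sum_i\alpha_i\sum_{j\in S\cap T_i}w_j(S) &&\text{(covering condition, } w_j\ge0)\\
&\le\sum_i\alpha_i\sum_{j\in S\cap T_i}w_j(S\cap T_i) &&(w_j\text{ is nonincreasing})\\
&=\sum_i\alpha_if(S\cap T_i) &&\text{(by (1))}\\
&\le\sum_i\alpha_if(T_i). &&(f\text{ is nondecreasing})\qquad\blacksquare
\end{aligned}
$$

## 3 NP-Hardness of Maximizing the Objective

The maximum induced cardinality problem (MIC) takes a rational positive semi-definite $L$ and an integer $k\le n$, and asks for a set of size $k$ maximizing $f$. Its hardness follows by substituting one vector into (2).

**Theorem 3.** *MIC is NP-hard.*

*Proof.* We reduce from INDEPENDENT SET, the NP-complete problem of deciding whether a simple graph has $k$ pairwise nonadjacent vertices [Garey and Johnson, 1979]. Given a graph on $[n]$ with adjacency matrix $E$, let $L=I+E/n$. This matrix is computable in polynomial time, and it is positive semi-definite by diagonal dominance.

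For $j\in S$, apply Lemma 1.1 with $x=e_j$ and $y=e_j/2$. Since $A_{jj}=2$, we get $(G_S)_{jj}\ge\frac12$, that is, $w_j(S)\le\frac12$. Equality holds exactly when $Ae_j/2$ agrees with $e_j$ on $S$, which says that $j$ has no neighbor in $S$. Summing over $j\in S$:

- If $S$ is independent, then $f(S)=|S|/2$.
- If $S$ is not independent, then $f(S)<|S|/2$.

So the graph has an independent set of size $k$ if and only if the MIC optimum is $k/2$. The same holds under the constraint $|S|\le k$. ∎

The reduction is, up to scaling and signs, the one used for traces of inverses by Mahalanabis and Štefankovič [2012] and Li [2025]. They analyze it by passing to eigenvalues and applying the arithmetic–harmonic mean inequality with its equality case. The saving over their proofs is confined to that step. We replace it with the classical bound $(M^{-1})_{jj}\ge1/M_{jj}$ for positive definite $M$, which the completed square delivers together with its equality case.

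Gillenwater et al. use the exact-cover kernel of Kulesza [2012], a relaxation over eigenvalues, and Lagrange multipliers. The substitution above needs only $L_{jj}=1$, so it also applies to their kernel, with $i\ne j$ called neighbors when $L_{ij}\neq0$.

## 4 Proof of the Approximation Bound

For completeness, we also derive the uniform bound of Gillenwater et al. [2018, Corollary 4.1]. The truncated geometric series and the use of interlacing are theirs, and no simplification is claimed here.

Order eigenvalues increasingly. Fix $m>1$ with $m\ge\lambda_n(L)+1$, and let $B=(m-1)I-L$. For $|S|=k\ge1$, define
$$\hat f(S)=k-\frac km-\frac{\operatorname{Tr}(B_S)}{m^2}-\frac{\operatorname{Tr}\big((B_S)^2\big)}{m^3},\qquad r_\ell=\sum_{j=n-k+1}^n\Big(\frac{\lambda_j(B)}m\Big)^{\ell}.$$

**Proposition 4.1.** *The number $D=(m-1)k-r_1-r_2$ is positive, and every $S$ of size $k$ satisfies $f(S)/\hat f(S)\ge1-mr_3/D$.*

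*Proof.* Let $q=1-1/m$. The eigenvalues of $B/m$ lie in $[0,q]$, so
$$D\ge k(m-1-q-q^2)=kq^2(m-1)>0 .$$
The eigenvalues $c_1,\dots,c_k$ of $B_S/m$ also lie in $[0,q]$. Cauchy's interlacing inequality $\lambda_i(B_S)\le\lambda_{i+n-k}(B)$ then gives $\sum_ic_i^\ell\le r_\ell$ for $\ell=1,2,3$. In particular, $\hat f(S)\ge D/m$. The eigenvalues of $I+L_S$ are $m(1-c_i)\ge1$, so
$$\hat f(S)-f(S)=\frac1m\sum_i\Big(\frac1{1-c_i}-1-c_i-c_i^2\Big)=\sum_i\frac{c_i^3}{m(1-c_i)}\le r_3 .$$
Dividing by $\hat f(S)$ completes the proof. ∎
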